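# Underestimating the signal in reputation systems: arbitrary error curves, and a square-root rule on series-parallel networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the reputation model of Manoel and Vicente each rating escapes corruption with probability $p$, and reputations are estimated using an assumed value $\hat p$. On random regular graphs the main danger is optimism. We ask whether pessimism, $\hat p<p$, is safe on other networks. For an unbiased prior and one trusted entity, we determine which continuous functions of $\hat p$, on a compact range containing $p$, are uniform limits of error curves: Nishimori's inequality is the only constraint. In particular, whenever $1/2<\hat p<p<1$, there is a network on which exact inference with $\hat p$ misjudges almost everyone and inference with $p$ misjudges almost no one. This persists without a trusted entity if the reputation bias is small enough. We then ask when such errors can be confident. For two entities joined by a series-parallel network, with an unbiased prior, we prove that confident errors are rare if the assumed odds are at most the square root of the true odds. The rule is sharp up to a factor 3. Any pessimist whose assumed odds are at least three times that square root is confidently wrong on some series-parallel network.

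## 1. Introduction

A reputation system decides which members of a network deserve trust, using the ratings they give one another. A Bayesian system needs the noise level of these ratings as an input. This level is seldom known, and a natural precaution is to assume more noise than one expects.

Manoel and Vicente [1] mapped such a system onto a $\pm J$ spin glass and studied its error in the plane of the true signal level $p$ and the assumed level $\hat p$. On random regular graphs they found that small mismatches are mostly tolerated and that a glassy phase appears for overly optimistic $\hat p$. The pessimistic region $\hat p<p<1$ lies between two well-behaved cases, Nishimori's condition $\hat p=p$ and the ferromagnet $p=1$. They also varied the topology, but only with matched parameters. We vary both, and ask what the error can look like as a function of $\hat p$ when the network is arbitrary.

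The classical constraint is that matched parameters minimize the error [2–4]. At Nishimori's condition there are also Griffiths inequalities [5, 6], and Morita, Nishimori and Contucci [5] asked for similar results away from it. Inequalities are known for symmetric disorder [7] and in one dimension [8], and monotonicity can fail [9].

The closest results on mismatch concern optimism. Pei [10] used series-parallel gadgets to prove that order present at the Nishimori temperature can disappear on cooling. Sun et al. [11] found an overconfident phase when noise is underestimated, using field theory and simulations. For a model with correlated disorder, order is lost on both sides of the Nishimori line if temperature chaos is assumed [12]. In these works the correlation with the truth vanishes. Here it is reversed, with independent disorder, and this happens on heating as well as on cooling.

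We prove three theorems. The first characterizes the continuous limits of error curves when one entity is trusted. It shows that, for $p<1$, no degree of pessimism makes the verdicts safe on every network. The second shows that, on series-parallel networks, running at twice the Nishimori temperature or above does make the reported *confidence* safe. The third shows that the factor two cannot be lowered uniformly in $p$.

Series-parallel amplification goes back to Moore and Shannon [13], and the same composition rules describe hierarchical spin glasses [14]. Abbe and Boix-Adserà [15] used induction over series-parallel graphs for an information inequality with matched parameters. Walker and Hjort [16] used the square root of the likelihood for a different purpose, posterior consistency.

Section 2 gives the model and the results, and section 3 introduces the building blocks. Section 4 treats the error curves and section 5 treats confidence. Section 6 compares these results with tree-like networks, and section 7 lists what remains open.

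## 2. Estimating reputations with a mismatched signal level

Entities are the vertices of a finite connected simple graph $\mathcal G$. Their reputations $r_i=\pm1$ are independent, with $P(r_i=1)=q$. Each edge carries a rating $J_{ij}=\xi_{ij}r_ir_j$. The signs $\xi_{ij}$ are independent of each other and of $\boldsymbol r$, with $P(\xi_{ij}=1)=p$. Throughout, $p,\hat p\in(1/2,1)$ and

$$
\alpha_p=\tfrac12\log\frac p{1-p},\qquad \beta=\alpha_{\hat p},\qquad \theta=2p-1,\qquad \tau=2\hat p-1=\tanh\beta .
$$

After the gauge transformation, $s_i=1$ means agreement with the true reputation of $i$. The posterior computed with $\hat p$ is then the Gibbs measure

$$
P(\boldsymbol s)\propto\exp\Big(\beta\sum_{(i,j)}\xi_{ij}s_is_j+\alpha_q\sum_ir_is_i\Big). \tag{1}
$$

We write $\langle\cdot\rangle$ for its averages and $\mathbb E$ for the average over the true disorder. We consider two settings.

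- In the *biased* setting, which is that of [1], $q>1/2$ is known.
- In the *anchored* setting, $q=1/2$ and the reputation of one entity $0$ is known, for instance that of the entity running the inference. Then $\langle s_i\rangle$ equals the zero-field correlation $\langle s_0s_i\rangle$.

Marginal posterior maximization, with exact marginals and ties broken by a fair coin, has mean error

$$
\bar\varepsilon_{\mathcal G}(\hat p)=\frac12\Big(1-\frac1{|U|}\sum_{i\in U}\mathbb E\,\mathrm{sgn}\langle s_i\rangle\Big),
$$

where $U$ is the set of entities of unknown reputation. Neither this estimator nor its negative can beat the Bayes estimator. This gives Nishimori's inequality [3, 4],

$$
\bar\varepsilon_{\mathcal G}(p)\le\bar\varepsilon_{\mathcal G}(\hat p)\le1-\bar\varepsilon_{\mathcal G}(p). \tag{2}
$$

**Theorem 1.** *Fix $p$, a compact interval $I\subset(1/2,1)$ containing $p$, and a continuous function $f:I\to[0,1]$.*

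*(a) In the anchored setting, $f$ is a uniform limit of error curves $\bar\varepsilon_{\mathcal G}$ if and only if $f(p)\le f\le1-f(p)$ on $I$.*

*(b) Suppose that $f$ satisfies this inequality and that $f(\hat p)\le1/2$ for $\hat p\ge p$. For every $\delta>0$ there is $q_0>1/2$ such that, in the biased setting with any $q\in(1/2,q_0)$, some network has $\sup_I|\bar\varepsilon_{\mathcal G}-f|\le\delta$.*

Given any $\hat p<p$, both parts allow $f(p)=0$ together with $f(\hat p)=1$.

To discuss confidence, consider a *link*: a connected graph with two distinct terminals $0$ and $1$, in zero field. Define its correlation $t$ and effective coupling $K$ by

$$
t=\langle s_0s_1\rangle=\tanh K .
$$

If terminal $0$ is trusted, the posterior odds in favor of the *wrong* verdict on terminal $1$ are $e^{-2K}$. A link is *series-parallel* if it can be built from single edges by series and parallel composition. Write the true and assumed odds of an uncorrupted rating as

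$$
\lambda=\frac p{1-p},\qquad \hat\lambda=\frac{\hat p}{1-\hat p}=e^{2\beta}.
$$

**Theorem 2 (square-root rule).** *Suppose $\hat\lambda\le\sqrt\lambda$, that is, $\beta\le\alpha_p/2$. Then every series-parallel link satisfies*

$$
\mathbb E\,t\ge\mathbb E\,t^2,\qquad \mathbb E\,e^{-4K}\le1 .
$$

*In particular, the wrong verdict receives odds of at least $y$ with probability at most $y^{-2}$.*

The first inequality is a one-sided form of the identity $\mathbb Et=\mathbb Et^2$, which holds at $\hat p=p$. One might expect it to hold in the whole range between these two cases. It does not.

**Theorem 3.** *Let $\hat p<p$. Suppose that either*

*(i) $\hat\lambda\ge3\sqrt\lambda$, or*

*(ii) $p-\hat p$ is smaller than a positive constant depending only on $p$.*

*Then for every $\delta>0$ there is a simple series-parallel link with $P(t<-1+\delta)\ge1-\delta$. The same link has $P(t>1-\delta)\ge1-\delta$ when the true and assumed levels both equal $\hat p$, and also when both equal $p$.*

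A system that is almost perfect at its design point can therefore be inverted by an improvement in the quality of its ratings.

## 3. Links

A link that meets the rest of a graph only at its terminals acts as a single coupling $K$. For links in series the correlations $t$ multiply, and for links in parallel the couplings $K$ add. Our constructions use parallel composition only for links with non-adjacent terminals, so the resulting graphs are simple.

We regard $I$ and $f$ as parametrized by $\tau$. In this section and the next, limits of random quantities are in probability and uniform over the stated range of $\tau$, unless convergence in law is specified. For a fixed link, $t(\cdot)$ is one of finitely many continuous functions of $\tau$. A strict inequality that holds on some event, throughout a compact set of $\tau$, therefore holds with a uniform margin.

**Bundles.** Let $\mathcal B(L,N)$ consist of $N$ parallel paths of length $L\ge2$. Its coupling is

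$$
K=\operatorname{artanh}(\tau^L)\sum_{j=1}^N\zeta_j ,
$$

where the $\zeta_j$ are independent signs of mean $\theta^L$ that do not depend on $\tau$. Chebyshev's inequality gives

$$
K=N\theta^L\operatorname{artanh}(\tau^L)\,(1+o(1))\qquad\text{if }N\theta^{2L}\to\infty. \tag{3}
$$

The central limit theorem gives

$$
K=\sqrt N\operatorname{artanh}(\tau^L)\,Z\qquad\text{if }N\to\infty,\ N\theta^{2L}\to0, \tag{4}
$$

where $Z$ does not depend on $\tau$ and converges in law to a standard Gaussian.

**Amplifiers.** Given a link $H$, put it in series with one edge and take $N$ parallel copies of the result. We call this the *amplifier* of $H$. The law of large numbers gives

$$
K/N\to D_H:=\theta\,\mathbb E\operatorname{artanh}(\tau t_H). \tag{5}
$$

The convergence is uniform in $\tau$, since it follows from convergence of the frequencies of finitely many noise configurations.

## 4. Error curves

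### 4.1. Misleading a pessimist

A pessimist gives tiny weight to certain bundles that are in fact reliable. We use these bundles as adjustable positive constants. With them we arrange that the most influential route between the terminals contains exactly one wrong sign.

**Lemma 1.** *Let $0<\tau_0<\theta$ and $\eta>0$. There is a series-parallel link with non-adjacent terminals such that, with probability at least $1-\eta$, we have $-\eta<t<0$ for all $\tau\in I$ with $\tau\le\tau_0$.*

*Proof.* Fix $\rho\in(\tau_0,\theta)$ and put $z=\tau/\rho$, so that $z\le\tau_0/\rho<1$. For $c>0$ let

$$
C_L(c)=\mathcal B\big(L,\lceil c(\theta\rho)^{-L}\rceil\big).
$$

Since $(\theta/\rho)^L\to\infty$, equation (3) shows that both $K$ and $t$ of this link equal $cz^L(1+o(1))$ as $L\to\infty$.

For $\kappa\in(0,1)$, let $X_L$ be the parallel composition of two branches. One branch is $C_L\big(\frac{1-\kappa}2\big)$. The other is a single edge, with sign $\xi$, in series with $C_{L-1}\big(\frac{1+\kappa}{2\rho}\big)$. Then

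$$
\frac{t_{X_L}}{z^L}=\frac{1-\kappa}2+\xi\,\frac{1+\kappa}2+o(1).
$$

The main term is $1$ with probability $p$ and $-\kappa$ otherwise.

Now take $M$ parallel chains, each made of $\ell$ copies of $X_L$ in series. For fixed $M,\ell,\kappa$, the resulting link satisfies

$$
\frac t{z^{\ell L}}=\sum_{j=1}^M(-\kappa)^{N_j}+o(1), \tag{6}
$$

where the $N_j$ are independent $\mathrm{Binomial}(\ell,1-p)$ variables. Choose $M=\lceil p^{-\ell}\ell^{-1/2}\rceil$ and $\kappa=1/(2M)$. Then

$$
P\big(\min_jN_j\ne1\big)\le Mp^\ell+\exp\big(-M\ell p^{\ell-1}(1-p)\big),
$$

which tends to zero as $\ell\to\infty$. When the minimum equals $1$, the sum in (6) is at most $-\kappa+M\kappa^2=-\kappa/2$. Taking first $\ell$ and then $L$ large proves the lemma. ∎

### 4.2. Switches

Next we make the verdict change at a prescribed value of $\tau$.

**Lemma 2.** *Let $\tau_0\in I\setminus\{\theta\}$ and $\eta>0$. There is a link such that, with probability at least $1-\eta$, the following hold for all $\tau\in I$ with $|\tau-\tau_0|\ge\eta$:*

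- *$t>1-\eta$ if $\tau$ and $\theta$ lie on the same side of $\tau_0$;*
- *$-\eta<t<0$ if $\tau<\tau_0<\theta$;*
- *$t<-1+\eta$ if $\theta<\tau_0<\tau$.*

*Proof.* Suppose first that $\tau_0<\theta$. Fix the link of Lemma 1, with $\eta/2$ in place of $\eta$, and put it in parallel with $\mathcal B(L,\lceil(\theta\tau_0)^{-L}\rceil)$. By (3), the added coupling is $(\tau/\tau_0)^L(1+o(1))$. It tends to $0$ for $\tau\le\tau_0-\eta$ and to $+\infty$ for $\tau\ge\tau_0+\eta$. The coupling of the fixed link is bounded on $I$, so any large $L$ works.

Now suppose $\tau_0>\theta$. As in [10], we use long paths that become strong on cooling. Take a bridge on four vertices $0,u,v,1$.

- Join the pairs $0u$, $uv$ and $v1$ by copies of $\mathcal B(2,N)$, with couplings $K_1,K_2,K_3$.
- Join the pairs $0v$ and $u1$, the chords, by copies of $\mathcal B(L,\lceil\tau_0^{-2L}\rceil)$.

Let $L\to\infty$ with $N$ fixed. By (4), each chord has coupling $(\tau/\tau_0)^L(1+o(1))Z$.

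For $\tau\le\tau_0-\eta$ the chords vanish, and $t\to\tanh K_1\tanh K_2\tanh K_3$. For $\tau\ge\tau_0+\eta$ they enforce $s_v=\zeta s_0$ and $s_u=\zeta's_1$, where $\zeta,\zeta'$ are independent and asymptotically fair signs. In that case the coupling of the bridge is

$$
K=\zeta'K_1+\zeta\zeta'K_2+\zeta K_3+o(1).
$$

Now let $N\to\infty$. Each $K_i/N$ tends to $\theta^2\operatorname{artanh}(\tau^2)>0$. Moreover, $\zeta+\zeta'+\zeta\zeta'$ equals $3$ with probability $1/4$ and $-1$ with probability $3/4$. Hence the quantity $D_H$ of the bridge tends to $\theta\beta$ for $\tau\le\tau_0-\eta$ and to $-\theta\beta/2$ for $\tau\ge\tau_0+\eta$, uniformly on each range. Fix a bridge close to these limits. By (5), a large amplifier of it has the required properties. ∎

Switches in series produce any sign pattern. Let $A,B\subset I$ be disjoint compact sets with $\theta\in B$. Only finitely many components of $I\setminus(A\cup B)$ have one endpoint in each set, because each of them has length at least $\mathrm{dist}(A,B)$. Place a switch at the midpoint of each such component.

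The number of these midpoints between $\theta$ and $\tau$ is odd for $\tau\in A$ and even for $\tau\in B$. Put the switches in series, with sufficiently small tolerances. We obtain a link for which, with probability at least $1-\eta$,

$$
t<0\ \text{on }A,\qquad t>0\ \text{on }B, \tag{7}
$$

and in addition, for $\tau\in A\cup B$,

$$
t>-\eta\ \text{ if }\tau\le\theta,\qquad |t|>1-\eta\ \text{ if }\tau\ge\theta. \tag{8}
$$

If $A$ is empty we use a large bundle $\mathcal B(2,N)$ instead. With probability at least $1-\eta$, it has $t>1-\eta$ on all of $I$.

### 4.3. The anchored network

We now prove Theorem 1(a). Necessity follows from (2).

For sufficiency we may assume $f(\theta)<1/2$, since multiplying $f$ by a constant slightly below $1$ preserves the hypotheses of both parts. Write

$$
f=\frac w2+(1-w)g,\qquad w=2f(\theta).
$$

Then $g$ is continuous, $0\le g\le1$ and $g(\theta)=0$. Fix a large even integer $m$, and then a small $\eta<1/(2m+6)$. For $j=1,\dots,m+2$, let $H_j$ be the link constructed above for

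$$
A_j=\{g\ge j/m\},\qquad B_j=\{g\le(j-1)/m\}.
$$

The sets $A_{m+1}$ and $A_{m+2}$ are empty.

Build $\mathcal G$ as follows. Identify one terminal of every $H_j$ with the anchor. Make the other terminal, $v_j$, a vertex of a new clique of size $n$. Finally, attach to the anchor a path with $\lfloor(m+2)nw/(1-w)\rfloor$ further vertices.

As $n\to\infty$, the path holds a fraction $w$ of the vertices and the cliques a fraction $1-w$. The path vertex at distance $k$ is misjudged with probability $(1-\theta^k)/2$, whatever the value of $\tau$. The path therefore contributes $w/2+o(1)$ to the error.

For a vertex $i$ in the $j$th clique, the series rule gives $\langle s_0s_i\rangle=t_{H_j}\langle s_{v_j}s_i\rangle$. By the appendix, the second factor tends to $1$ uniformly in $i$ and $\tau$. Each $\tau$ belongs to $A_j$ for exactly $\lfloor mg(\tau)\rfloor$ indices, and to $B_j$ for all $j>\lceil mg(\tau)\rceil$. This leaves at most one exceptional index. From (7) we conclude that

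$$
\sup_I|\bar\varepsilon_{\mathcal G}-f|\le\frac3m+\eta+o(1). \tag{9}
$$

This proves Theorem 1(a). ∎

### 4.4. Removing the anchor

For Theorem 1(b), we let the reputation bias determine the spin of the former anchor. This requires the total correlation

$$
\chi(\tau)=\sum_{i\ne0}\mathbb E\langle s_0s_i\rangle
$$

of the network just built to be positive. The path contributes a nonnegative amount and the interiors of the links contribute $O(1)$. Thus

$$
\chi/n\ge\sum_{j=1}^{m+2}\mathbb E\,t_{H_j}-o(1).
$$

For $\tau\le\theta$, the last two terms of the sum are each at least $1-3\eta$. By (8), the other terms are at least $-2\eta$, except possibly one, which is at least $-1$.

For $\tau\ge\theta$, the extra hypothesis gives $g\le1/2$. By (7) and (8), the terms with $j>m/2$ are then at least $1-3\eta$. The remaining $m/2$ terms are at least $-1$.

In both cases the sum is at least $1-(2m+6)\eta>0$. Fix $n$ large, so that $\min_I\chi>0$.

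Now glue $M$ copies of $\mathcal G$ at the vertex $0$, treat its reputation as unknown, and set $h=\alpha_q>0$. Summing over the other spins of one copy produces on $s_0$ the field

$$
u=\frac12\log\frac{\langle e^{h\sum_{i\ne0}r_is_i}\rangle_+}{\langle e^{-h\sum_{i\ne0}r_is_i}\rangle_+}
=h\sum_{i\ne0}r_i\langle s_i\rangle_++O(h^3).
$$

Here $\langle\cdot\rangle_+$ is the zero-field average in that copy given $s_0=1$. There is no quadratic term because $u$ is odd in $h$, and the remainder is uniform in the disorder and in $\tau$.

Since $\boldsymbol r$ is independent of $\boldsymbol\xi$ and $\mathbb Er_i=\tanh h$, we get

$$
\mathbb Eu=h^2\chi+O(h^3).
$$

For every sufficiently small $h$, this is positive throughout $I$. As $M\to\infty$, the total field on $s_0$ then tends to $+\infty$, uniformly in $\tau$ as in (5). Consequently the marginals of (1) satisfy

$$
\langle s_i\rangle=\langle s_i\rangle_++O(h)+o(1).
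$$

The proof of (9) used the signs of $\langle s_i\rangle_+$ in only two places. One was the path. The other was the $j$th clique, for $\tau\in A_j\cup B_j$, on the events of (7) and of the appendix. In both places these quantities are bounded away from zero, by compactness. Their signs are therefore unchanged, with probability tending to one, when $h$ is small and $M\to\infty$. Hence (9) also holds for the glued network, up to an arbitrarily small additional error. This proves Theorem 1(b). ∎

## 5. Confidence

### 5.1. The square-root rule

The wrong verdicts in Lemma 1 are hesitant, since $t$ is negative but tiny. Theorem 2 says that a sufficiently strong pessimist cannot be misled into confident errors by such links. We prove it by finding a family of inequalities that survives both composition rules. Put

$$
\psi(t)=te^{-2K}=\frac{t(1-t)}{1+t},
$$

and call a link *cautious* if

$$
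\mathbb E\,\frac{\psi(t)}{1-T^2t^2}\ge0\qquad\text{for all }T\in[0,1). \tag{10}
$$

All expectations here are finite sums with $|t|<1$.

**Edges.** For a single edge, the left side of (10) equals

$$
\frac\tau{1-T^2\tau^2}\Big(\frac p{\hat\lambda}-(1-p)\hat\lambda\Big).
$$

An edge is therefore cautious exactly when $\hat\lambda^2\le\lambda$.

**Parallel composition.** For real $b$, define the odd function

$$
G_b(K)=\tanh(K+b)+\tanh(K-b)=\frac{2(1-T^2)\,t}{1-T^2t^2},\qquad T=|\tanh b|.
$$

Condition (10) says that $\mathbb E[e^{-2K}G_b(K)]\ge0$ for all $b$. From the definition,

$$
G_{b+K_2}(K_1)+G_{b-K_2}(K_1)=G_b(K_1+K_2)+G_b(K_1-K_2).
$$

Add the same identity with the indices exchanged. Since $G_b$ is odd, we obtain

$$
2G_b(K_1+K_2)=G_{b+K_2}(K_1)+G_{b-K_2}(K_1)+G_{b+K_1}(K_2)+G_{b-K_1}(K_2).
$$

Let $K_1,K_2$ be the independent couplings of two cautious links, and multiply by $e^{-2K_1}e^{-2K_2}$. The first two terms on the right have nonnegative expectation given $K_2$, and the last two have nonnegative expectation given $K_1$. The parallel composition is therefore cautious.

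**Series composition.** Let

$$
\omega(t)=t-\psi(t)=\frac{2t^2}{1+t}\ge0 .
$$

Write $z=t_1t_2$, $x_i=(1-t_i)/(1+t_i)>0$, $\psi_i=\psi(t_i)$ and $\omega_i=\omega(t_i)$. The identity $2(1+z)-(1+t_1)(1+t_2)=(1-t_1)(1-t_2)$ gives

$$
\omega_1\omega_2-\omega(z)=\frac{2x_1x_2z^2}{1+z}.
$$

We also have $\psi(z)=(\psi_1+\omega_1)(\psi_2+\omega_2)-\omega(z)$ and $\psi_1\psi_2=x_1x_2z$. Combining these relations yields

$$
\frac{\psi(z)}{1-T^2z^2}
=\psi_1\psi_2+\frac{\psi_1\omega_2+\omega_1\psi_2}{1-T^2z^2}
+\frac{x_1x_2z^2}{1-T^2z^2}\Big(T^2z+\frac2{1+z}\Big). \tag{11}
$$

Suppose both links are cautious. Each term of (11) then has nonnegative expectation.

- For $\psi_1\psi_2$, use independence and (10) at $T=0$.
- For the term containing $\psi_1\omega_2$, condition on $t_2$ and use (10) with parameter $T|t_2|$. The term containing $\omega_1\psi_2$ is symmetric.
- The last term is nonnegative pointwise, because $2/(1+z)>1>-T^2z$.

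The series composition is therefore cautious.

By induction, every series-parallel link is cautious when $\hat\lambda\le\sqrt\lambda$. Taking $T=0$ in (10) gives

$$
\mathbb Et\ge\mathbb E\,\omega(t)\ge\mathbb Et^2 .
$$

Letting $T\to1$ and using $\psi(t)/(1-t^2)=(1-e^{-4K})/4$ gives $\mathbb Ee^{-4K}\le1$. Markov's inequality completes the proof of Theorem 2. ∎

### 5.2. Confident errors

To prove Theorem 3, we first use the discreteness of the ratings to build an overconfident link, one with $\mathbb Et<\mathbb Et^2$. From it we obtain a strong coupling with a fair random sign, and then a link with $D_H<0$.

**A criterion.** Let $\phi(k)=\tanh k\,(1-\tanh k)$. This function is bounded, is negative for $k<0$, and satisfies $\phi(k)<2e^{-2k}$. Define

$$
\Phi(b)=\sum_{j\in\mathbb Z}\lambda^j\phi(b+2\beta j).
$$

For $1<\lambda<\hat\lambda^2$, the series converges absolutely and is continuous in the parameters. We claim that $\Phi(b)<0$ for some $b$ in both cases of the theorem.

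In case (i), take $e^{2b}=1/3$. The term $j=0$ equals $-3/4$, and the terms with $j<0$ are negative. The remaining terms sum to less than

$$
6\sum_{j\ge1}(\lambda/\hat\lambda^2)^j\le6\sum_{j\ge1}9^{-j}=\frac34 .
$$

For case (ii), first set $\hat p=p$, so that $\lambda=e^{2\beta}$. Since $e^k\phi(k)=-\operatorname{sech}'k$, we have

$$
e^b\Phi(b)=-\sum_{j\in\mathbb Z}\operatorname{sech}'(b+2\beta j).
$$

This function of $b$ is periodic with mean zero. Its Fourier coefficient at frequency $\pi/\beta$ is nonzero, because the Fourier transform of $\operatorname{sech}$ is $\pi\operatorname{sech}(\pi\nu/2)$, which has no real zeros. It therefore takes a negative value. By continuity, $\Phi$ still takes a negative value when $\hat p$ is close to $p$.

In both cases $\Phi(b+2\beta)=\Phi(b)/\lambda$, so we may fix $b>0$ with $\Phi(b)<0$.

**Attainable laws.** Call a probability law on $[-1,1]$ *attainable* if it is a weak limit of laws of $t$ for simple series-parallel links with non-adjacent terminals. Attainable laws are closed under weak limits and under series composition. They are also closed under parallel composition if one of the two laws has no mass at $\pm1$, because $(t_1+t_2)/(1+t_1t_2)$ is then almost surely continuous.

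Since $\tau<\theta$, equation (3) shows that $\mathcal B(L,\lceil c(\theta\tau)^{-L}\rceil)$ has $K\to c$ for every $c>0$. All constants $t\in[0,1]$ are therefore attainable. So is the law of a single edge, obtained by putting an edge in series with the constant $1$.

**An overconfident link.** The coupling $K=b+\beta\sum_{i=1}^{2n}\xi_i$ is now attainable. By dominated convergence,

$$
\frac{\mathbb E\,\phi(K)}{\binom{2n}n\,p^n(1-p)^n}
=\sum_j\frac{\binom{2n}{n+j}}{\binom{2n}n}\,\lambda^j\phi(b+2\beta j)\longrightarrow\Phi(b)<0 .
$$

Also $\mathbb Et\to1$. Fixing a large $n$, we obtain an attainable law with

$$
0<m_1:=\mathbb Et<m_2:=\mathbb Et^2,\qquad |t|\le\rho
$$

for some $\rho<1$.

**A fair sign.** Put $L$ copies of this law in series. The resulting coupling is $O(\rho^L)$ in absolute value. Its second moment is $m_2^L(1+o(1))$, and its mean is $m_1^L+O(\rho^Lm_2^L)=o(m_2^L)$.

By Lindeberg's theorem, the total coupling of $\lceil vm_2^{-L}\rceil$ parallel copies converges in law to a centered Gaussian of variance $v$. Letting $v\to\infty$ shows that a fair sign $t=\zeta$ is attainable.

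**A negative mean.** Combining $\zeta$ with constants, we can attain $K=c+\zeta c'$ for any $c,c'>0$. In particular, the uniform law on $t\in\{0.7,-0.6\}$ is attainable. Its odd moments $\mu_k=(0.7^k-0.6^k)/2$ are positive, and

$$
\mu_1=0.05,\qquad\mu_3=0.0635,\qquad\mu_5<0.046,\qquad\mu_k<0.042\quad(k\ge7).
$$

The third moment is strictly the largest. Let $F_\ell$ be a product of $\ell$ independent copies of this variable. For any odd function $g(t)=\sum_kc_kt^k$ analytic in the unit disc,

$$
\frac{\mathbb E\,g(F_\ell)}{\mu_3^\ell}=\sum_{k\text{ odd}}c_k\Big(\frac{\mu_k}{\mu_3}\Big)^\ell\longrightarrow c_3 . \tag{12}
$$

The series at $\ell=1$ converges absolutely and provides the domination.

Let $Y$ be the correlation of $F_\ell$ in parallel with the correlation $\zeta/2$. Then $\mathbb EY^3=\mathbb Eg(F_\ell)$, where $g$ is the odd part of

$$
\Big(\frac{1+2t}{2+t}\Big)^3=\Big(\frac12+\frac34t-\frac38t^2+\frac3{16}t^3+\cdots\Big)^3 .
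$$

Here $c_3=-9/32$. By (12), we can fix $\ell$ with $\mathbb EY^3<0$.

Apply (12) again, now to $g(t)=\mathbb E\operatorname{artanh}(\tau Yt)$, for which $c_3=\tau^3\,\mathbb EY^3/3<0$. For an independent $F_{\ell'}$ with $\ell'$ large, this gives

$$
\mathbb E\operatorname{artanh}(\tau YF_{\ell'})<0 .
$$

The law of $YF_{\ell'}$ is attainable, and $\operatorname{artanh}(\tau t)$ is continuous on $[-1,1]$. Some actual simple series-parallel link $H$ therefore has $D_H<0$.

**Amplification.** By (5), the amplifier of $H$ has $t\to-1$ in probability.

When the true and assumed levels coincide, $2K$ for one branch of the amplifier is the log-likelihood ratio of the true value of $r_0r_1$ against the opposite value. Its mean is a relative entropy. This is strictly positive, because the product of the ratings along a path between the terminals has opposite nonzero means under the two hypotheses. The same amplifier therefore has $t\to1$ at both matched points. This proves Theorem 3. ∎

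## 6. Tree-like topologies

Inversion cannot occur on a tree, which explains why the cavity analysis of [1] does not encounter it. In the biased setting, the cavity fields on a tree obey

$$
K_i=\alpha_qr_i+\sum_k\xi_{ik}\operatorname{artanh}(\tau\tanh K_k).
$$

Consider the property that a random variable $X$ stochastically dominates $-X$. Equivalently, $\mathbb Eg(X)\ge0$ for every odd nondecreasing $g$. The variable $\alpha_qr_i$ has this property. It is preserved by independent sums, by odd increasing maps, and by multiplication with an independent sign of positive mean. Hence $\mathbb E\,\mathrm{sgn}\,K_i\ge0$, and the error is at most $1/2$ for every $\hat p$.

The square-root rule also applies to trees with a prior. Represent the prior at each vertex $i$ by an edge of sign $r_i$ to one extra trusted vertex. The link from that vertex to any root of the tree is series-parallel, and section 5.1 only requires each edge to be cautious. The conclusions of Theorem 2 therefore hold for $t=\langle s_i\rangle$ whenever the assumed parameters satisfy $0<\alpha_{\hat p}\le\alpha_p/2$ and $0<\alpha_{\hat q}\le\alpha_q/2$.

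Both statements hold for belief propagation started from zero messages, as long as the neighborhood explored by the iterations is a tree.

## 7. Conclusions

The tolerance to mismatch observed on random regular graphs depends on the topology. With one trusted entity, Nishimori's inequality is the only restriction on continuous limits of error curves, on both sides of the matched point. On series-parallel links, strong pessimism still controls the confidence of wrong verdicts. In particular, for a fixed ratio $\gamma=\alpha_p/\beta>1$, the inequality $\mathbb E\langle s_0s_1\rangle\ge0$ holds for all $p$ and all series-parallel links if and only if $\gamma\ge2$. Indeed, for $1<\gamma<2$, condition (i) of Theorem 3 holds once $p$ is close to $1$.

Several questions remain. We do not know whether the square-root rule, or a more conservative version of it, holds on every graph. We have not located the exact boundary between $\sqrt\lambda$ and $3\sqrt\lambda$. Our networks are large and specially designed, and their degrees grow as the tolerance decreases. Theorem 1(b) also needs $q$ close to $1/2$. The possible error curves at a prescribed degree, or at a prescribed reputation bias, remain to be determined.

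## Appendix. Rigidity of cliques

Consider a clique of size $n$ in zero field. A set $S$ of $k\le n/2$ vertices has at least $kn/2$ boundary edges. Hoeffding's inequality gives

$$
P\Big(\sum_{e\in\partial S}\xi_e<\frac{\theta kn}4\Big)\le e^{-\theta^2kn/16}.
$$

There are at most $n^k$ such sets. With probability tending to one, none of these events occurs for any $k\ge1$.

In that case, flipping $S$ in a constant configuration multiplies its weight by at most $e^{-\beta\theta kn/2}$. The total weight of the nonconstant configurations, relative to the constant ones, is then at most

$$
\sum_{k\ge1}\big(ne^{-\beta\theta n/2}\big)^k .
$$

This tends to zero uniformly for $\hat p\in I$. Hence $\min_{i,j}\langle s_is_j\rangle\to1$ in probability, uniformly on $I$.
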